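\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}

\title{Role Assignment in Multi-Agent Learning:\\ Five Growth Rates for the Stability Boundary of Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To place an asymmetric two-player game on every edge of a network, one must decide which endpoint takes which role. Guarantees for Q-Learning in terms of the degree or spectral radius of the network ignore this choice. We ask how much exploration a good choice can save. For every circulant game with two or three actions, a class containing the Network Shapley and Sato Games, we determine the order of the least sufficient exploration rate on the fully connected network of $N$ agents. It is $0$, $1$, $\sqrt N$, $N/\log N$ or $N$, according to an explicit rule. The Shapley Game passes from $N$ to $\sqrt N$ at $\beta=1/3$. The rate $N/\log N$ occurs in Matching Pennies with unequal stakes, and lies below the range in which the regularised game is monotone. The lower bounds hold for every assignment of roles, and the constructions extend to arbitrary networks.
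\end{abstract}

\section{Introduction}

Learning agents who face many opponents may fail to settle unless they explore heavily \cite{sanders}. Hussain, Leonte, Belardinelli and Piliouras \cite{source} showed that the required exploration can be bounded using the number of neighbours alone. Q-Learning converges once all exploration rates exceed $\frac12\delta_S\|G\|_\infty$, where $\|G\|_\infty$ is the maximum degree and the interaction coefficient $\delta_S$ measures how far the edge games are from zero-sum. Their simulations place one bimatrix game $(A,B)$ on every edge, and on the fully connected network the observed stability boundary grows linearly.

This description leaves a choice open. The network is undirected and $A\ne B$, so on each edge one agent must be given $A$ and the other $B$. The choice changes neither $\delta_S$ nor $G$. A designer who can alter neither the game nor the network may still control it, by deciding who attacks and who defends, for example. Can the assignment of roles remove the linear growth, and in which games?

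\paragraph{Model and Contributions}
We study the Q-Learning dynamics with a fixed edge game, and minimise the sufficient exploration rate over role assignments.

We give two constructions for networks of maximum degree $d$. The first balances the roles, and reduces the cost of the skew-symmetric part of $A+B^\top$ from order $d$ to order $\sqrt d$. The second applies when the roles have opposite payoffs up to scale. It biases the roles so that, on average, influence flows in one direction, and it gives convergence at rates of order $d/\log d$.

Our main result shows that on the fully connected network these constructions, together with a simple ranking of the agents, are optimal up to constants. This holds for all circulant games with at most three actions, and for almost all larger circulant games. The hardest step is to show that no assignment improves on $N/\log N$.

\paragraph{Related Work}
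For a common edge game, \cite{aamas} replaces $\|G\|_\infty$ by $\|G\|_2$, and \cite{random} applies a bound of this type to random networks. The latter work points out that the roles are unspecified, and draws them at random in its experiments. These bounds do not depend on the roles, and are linear in $N$ on the fully connected network unless $\delta_S=0$. Wang \cite{wang} finds the sharp constant in a criterion for logit systems based on the norm of the whole interaction matrix. That norm also grows linearly under every assignment, unless $A+B$ is strategically trivial. The work \cite{competitive} studies random payoffs, whereas our game is fixed.

Our first construction combines known ingredients: the Lyapunov function of \cite{leonardos}, negative semidefiniteness as in stable games \cite{stable}, and orientations of small spectral norm \cite{gmo,kls}. The second draws on the exponential sensitivity of triangular matrices to perturbation \cite{trefethen}. The lower bounds borrow triangular truncation and Liv\v{s}ic's characteristic function from the theory of Volterra operators \cite{gk}. They also use the idea of Simonovits and S\'os \cite{ss} that triangle counts on all subsets determine global structure. We know of no earlier bound on the stability boundary optimised over roles.

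\section{Preliminaries}

Section~\ref{sec:game} adds roles to the network game model, Section~\ref{sec:learning} defines the stability boundary, and Section~\ref{sec:circ} describes the games that we classify.

\subsection{Game Model}\label{sec:game}

There are $N$ agents on a simple undirected network with adjacency matrix $G$ and maximum degree $d=\|G\|_\infty$. Agent $k$ plays a probability vector $x_k$ on $n$ actions. Fix $A,B\in\R^{n\times n}$.

\begin{definition}[Role Assignment]
A \emph{role assignment} is a $0$--$1$ matrix $D$ with $D+D^\top=G$. It gives agent $k$ the payoff $\langle x_k,r_k(x)\rangle$, where
\[
r_k(x)=\sum_l (D_{kl}A+D_{lk}B)\,x_l .
\]
It is \emph{ranked} if the agents can be ordered so that the later endpoint of every edge uses $A$.
\end{definition}

Write $K=D-D^\top$. Let $\Pi$ be the orthogonal projection onto the vectors whose coordinates sum to zero, and put
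\[
A_0=\Pi A\Pi,\qquad B_0=\Pi B\Pi,\qquad S=A_0+B_0^\top,\qquad S_\pm=\tfrac12(S\pm S^\top).
\]
The interaction coefficient of \cite{source} is $\delta_S=\|A+B^\top\|_2\ge\|S\|_2$.

\subsection{Learning Model}\label{sec:learning}

Given exploration rates $T_k>0$, the Q-Learning dynamics \cite{sato} are
\begin{equation}\tag{QLD}\label{qld}
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-\langle x_k,r_k(x)\rangle+T_k\sum_j x_{kj}\ln\frac{x_{kj}}{x_{ki}} .
\end{equation}
In the coordinates $y_k=\Pi\ln x_k$ they read $\dot y_k=\Pi r_k(x)-T_ky_k$. The interior rest points are the Quantal Response Equilibria (QRE), and at least one exists by Brouwer's theorem. We say that \eqref{qld} \emph{converges} if all interior trajectories tend to the same QRE.

\begin{definition}[Stability Boundary]\label{def:boundary}
Let $T(D)$ be the infimum of the numbers $T>0$ such that \eqref{qld} converges whenever $T_k\ge T$ for all $k$. Let $T^*(N)$ be the minimum of $T(D)$ over role assignments on the fully connected network of $N$ agents.
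\end{definition}

In this notation, the theorem of \cite{source} gives $T(D)\le\frac12\delta_S d$ for every $D$.

\subsection{Circulant Games}\label{sec:circ}

A game is \emph{circulant} if $A_{ij}$ and $B_{ij}$ depend only on $j-i$ modulo $n$. The uniform profile is then a QRE, and the Fourier basis diagonalises both matrices.

\begin{definition}[Mode]
A \emph{mode} of a circulant game is the pair $(a,b)$ of eigenvalues of $A$ and $B$ on a non-constant Fourier vector. The corresponding eigenvalue of $S$ is $s=a+\bar b$.
\end{definition}

For $n\in\{2,3\}$ there is one mode up to complex conjugation.

\section{Optimal Role Assignment in Network Games}

We first state what a good assignment achieves. The game need not be circulant here.

\begin{theorem}\label{thm:upper}
Consider any game $(A,B)$ and any network of maximum degree $d$.
\begin{enumerate}
\item[(i)] Some role assignment satisfies
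$T(D)\le\frac14\lambda_{\max}(G\otimes S_+)+2\|S_-\|_2\sqrt d$.
\item[(ii)] If $B_0$ is a negative multiple of $A_0$ and $d$ exceeds an absolute constant, then some role assignment satisfies
$T(D)\le 3\,(\|A_0\|_2+\|B_0\|_2)\,d/\ln d$.
\end{enumerate}
\end{theorem}

The main result determines the optimum. Asymptotic notation refers to $N\to\infty$ with the game fixed.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be a circulant game.
\begin{enumerate}
\item[(i)] Suppose $n\in\{2,3\}$, and let $(a,b)$ be a mode. If one of $a$, $b$, $s$ is zero, then $T^*(N)=0$. Otherwise $T^*(N)$ is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Case & Condition & $T^*(N)$\\
\midrule
I & $s$ is real and negative & $\Theta(1)$\\
II & $s$ is not real and $\re s\le0$ & $\Theta(\sqrt N)$\\
III & $\re s>0$ and $a/b$ is a negative real number & $\Theta(N/\log N)$\\
IV & $\re s>0$ and $a/b$ is not a negative real number & $\Theta(N)$\\
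\bottomrule
\end{tabular}
\end{center}
In Cases II, III and IV, ranked assignments have $T(D)=\Theta(N)$.
\item[(ii)] Suppose $n\ge3$ and that, for some mode, $s$ is not real and the segment $[a,b]\subset\mathbb C$ avoids $0$. (Almost every circulant game satisfies this.) Then $T^*(N)=\Theta(\sqrt N)$ if $S_+$ is negative semidefinite, and $T^*(N)=\Theta(N)$ otherwise.
\end{enumerate}
\end{theorem}

The proofs are in the Appendix. For the lower bounds, a very large exploration rate effectively removes an agent, so every subnetwork must be linearly stable. Every assignment contains a large subnetwork which resembles a noisy ranking. The spectrum of a noisy ranking is explicit, and this leads to Cases II and IV.

In Case III one level of noise makes the average influence of later agents on earlier ones vanish. A disturbance then grows by a factor $e^{\Theta(N/T)}$ as it passes along the ranking, and returns with polynomially small strength. Balancing the two gives $N/\log N$. To prove optimality, we show that stability forces such a ranking on at least half of the agents, and that the returning influence cannot be cancelled.

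\begin{remark}
The upper bounds remain valid if a fixed private vector is added to each reward $r_k$. In the coordinates $y_k$, any two-action game differs from the circulant game $(A_0,B_0)$ only by such vectors. If Definition~\ref{def:boundary} is required to hold for all private vectors, then part (i) therefore classifies all $2\times2$ games.
\end{remark}

\paragraph{Discussion}
The interaction coefficient sees only the size of $s$. The order of the optimal boundary depends on its direction in the complex plane, and Case III shows that even $s$ does not contain enough information. In that case the symmetric part of the interaction matrix has an eigenvalue of order $N$ under every assignment. The regularised game is therefore not monotone at rates $o(N)$, and yet learning converges globally at rates of order $N/\log N$.

Definition~\ref{def:boundary} allows unequal exploration rates, as does the theorem of \cite{source}, and our lower bounds use this freedom. We do not claim them when all rates are constrained to be equal.

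\section{Examples}

We apply Theorem~\ref{thm:main} to the two games whose boundaries are simulated in \cite{source}, and to a two-action game. Let $\omega=e^{2\pi i/3}$.

\paragraph{Network Shapley Game}
The first rows of $A$ and $B$ are $(1,0,\beta)$ and $(-\beta,1,0)$, with $0<\beta<1$. Thus $a=1+\beta\bar\omega$, $b=\omega-\beta$ and
\[
s=\tfrac12(1-3\beta)-\tfrac{\sqrt3}{2}(1+\beta)\,i .
\]
The ratio $a/b$ is real only when $\beta^2+\beta=1$, which forces $\beta>1/3$. Hence $T^*(N)=\Theta(N)$ for $\beta<1/3$ and $T^*(N)=\Theta(\sqrt N)$ for $\beta\ge1/3$. At the value $\beta=0.2$ used in \cite{source}, no assignment avoids linear growth. For $\beta\ge1/3$, ranked assignments need a factor of order $\sqrt N$ more exploration than the best ones.

\paragraph{Network Sato Game}
The first rows are $(\epsilon_X,-1,1)$ and $(\epsilon_Y,-1,1)$, so $a=\epsilon_X-i\sqrt3$, $b=\epsilon_Y-i\sqrt3$ and $s=\epsilon_X+\epsilon_Y$. The optimal boundary is $\Theta(1)$, $0$ or $\Theta(N)$ according as this sum is negative, zero or positive.

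\paragraph{Matching Pennies with Unequal Stakes}
Let $A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $B=-cA$, so that $a=2$ and $b=-2c$. For $c\ge1$ the boundary is bounded. For $0<c<1$ the matching player has more at stake, and $T^*(N)=\Theta(N/\log N)$.

\section{Conclusion}

The assignment of roles can change the order of the exploration that Q-Learning requires, with the game and the network held fixed. For circulant games with at most three actions on the fully connected network, exactly five orders occur. It remains open to classify non-circulant games, to find the leading constants, and to decide whether the lower bounds persist when all agents share one exploration rate.

\begin{thebibliography}{99}
\bibitem{as} N. Alon and A. Shapira. Testing subgraphs in directed graphs. \emph{J. Comput. System Sci.} 69, 2004.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
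\bibitem{gk} I. Gohberg and M. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem{gmo} G. Greaves, B. Mohar and S. O. Interlacing families and the Hermitian spectral norm of digraphs. \emph{Linear Algebra Appl.} 564, 2019.
\bibitem{stable} J. Hofbauer and W. Sandholm. Stable games and their dynamics. \emph{J. Econom. Theory} 144, 2009.
\bibitem{competitive} A. Hussain and F. Belardinelli. Stability of multi-agent learning in competitive networks: delaying the onset of chaos. arXiv:2312.11943.
\bibitem{source} A. Hussain, D. Leonte, F. Belardinelli and G. Piliouras. Stability of multi-agent learning: convergence in network games with many players. arXiv:2307.13922.
\bibitem{aamas} A. Hussain, D. Leonte, F. Belardinelli and G. Piliouras. On the stability of learning in network games with many players. AAMAS 2024. arXiv:2403.15848.
\bibitem{kls} R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. \emph{Adv. Math.} 375, 2020.
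\bibitem{leonardos} S. Leonardos, G. Piliouras and K. Spendlove. Exploration-exploitation in multi-agent competition: convergence with bounded rationality. arXiv:2106.12928.
\bibitem{random} D. Leonte, A. Hussain, R. Huser, F. Belardinelli and D. Paccagnan. Convergence and connectivity: dynamics of multi-agent Q-learning in random networks. arXiv:2503.10186.
\bibitem{pisier} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{sanders} J. Sanders, J. D. Farmer and T. Galla. The prevalence of chaotic dynamics in games with many players. \emph{Sci. Rep.} 8, 2018.
\bibitem{sato} Y. Sato and J. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. \emph{Phys. Rev. E} 67, 2003.
\bibitem{shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{ss} M. Simonovits and V. T. S\'os. Hereditarily extended properties, quasi-random graphs and not necessarily induced subgraphs. \emph{Combinatorica} 17, 1997.
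\bibitem{trefethen} L. N. Trefethen and M. Embree. \emph{Spectra and Pseudospectra}. Princeton, 2005.
\bibitem{wang} T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

\paragraph{Preliminaries}
Both constructions round a fractional assignment, using the following result.

\begin{proposition}[\cite{kls}]\label{prop:kls}
Let $\chi_e$ be finitely many independent real random variables with finite support, and let $u_e\in\mathbb C^N$. Some outcome satisfies
\[
\Big\|\sum_e(\chi_e-\mathbb E\chi_e)\,u_eu_e^*\Big\|_2\le4\Big\|\sum_e\operatorname{Var}(\chi_e)(u_eu_e^*)^2\Big\|_2^{1/2}.
\]
\end{proposition}

\begin{lemma}\label{lem:round}
If $K_0$ is real and skew-symmetric with $|[K_0]_{kl}|\le G_{kl}$, then some role assignment has $\|K-K_0\|_2\le8\sqrt d$.
\end{lemma}

\begin{proof}
For an edge $e=\{k,l\}$ with $k<l$, let $u_e$ have entries $1$ at $k$, $-i$ at $l$ and $0$ elsewhere. Let $K_{kl}=\chi_e\in\{\pm1\}$ have mean $[K_0]_{kl}$. We have $(u_eu_e^*)^2=2u_eu_e^*$ and $\|\sum_eu_eu_e^*\|_2\le2d$, so the right side in Proposition~\ref{prop:kls} is at most $8\sqrt d$. The entrywise imaginary part of the matrix on the left is $K-K_0$.
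\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a QRE $\bar x$, and put $\xi=x-\bar x$ and $T=\min_kT_k$. Then
\begin{equation}\label{eq:diff}
\dot y_k=(\M\xi)_k-T_k(y_k-\bar y_k),\qquad \M=D\otimes A_0+D^\top\otimes B_0 .
\end{equation}
By Pinsker's inequality, and because the entries of $\xi_k$ sum to zero,
\begin{equation}\label{eq:pinsker}
\langle\xi_k,y_k-\bar y_k\rangle=\KL(\bar x_k\|x_k)+\KL(x_k\|\bar x_k)\ge\|\xi_k\|_1^2\ge2\|\xi_k\|_2^2 .
\end{equation}

(i) The symmetric part of $\M$ is $\frac12(G\otimes S_++K\otimes S_-)$. Let $\Lambda\ge0$ be its largest eigenvalue. If $T>\Lambda/2$, then
\[
\frac{d}{dt}\sum_k\KL(\bar x_k\|x_k)=\xi^\top\M\xi-\sum_kT_k\langle\xi_k,y_k-\bar y_k\rangle\le-\Big(T-\frac\Lambda2\Big)\sum_k\KL(\bar x_k\|x_k),
\]
so \eqref{qld} converges. Now apply Lemma~\ref{lem:round} with $K_0=0$.

(ii) Write $B_0=-cA_0$ with $c>0$. Colour the agents independently and uniformly with the colours $1,\dots,h$, where $h=\lceil\sqrt d\,\rceil$. The event that a given agent has more than $2d/h$ neighbours of some colour has probability at most $he^{-d/(3h)}$, and depends on at most $d^2$ other such events. For large $d$, the Lov\'asz Local Lemma gives a colouring in which none occurs.

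Let $V_{kl}=1$ if $l$ is a neighbour of $k$ with a smaller colour, and $V_{kl}=0$ otherwise. Then $\|G-V-V^\top\|_2\le2\sqrt d$. Apply Lemma~\ref{lem:round} to $K_0=\frac{1-c}{1+c}(V-V^\top)$. Since $D-cD^\top=\frac{1-c}2G+\frac{1+c}2K$, we obtain
\[
\M=\big((1-c)V+E\big)\otimes A_0,\qquad\|E\|_2\le5(1+c)\sqrt d .
\]

Let $v_k$ and $f_k$ be the $L^2[0,t]$ norms of $\xi_k$ and $\sum_lE_{kl}\xi_l$, so that $\|f\|_2\le\|E\|_2\|v\|_2$. By \eqref{eq:pinsker}, $\|\xi_k\|_2\le\frac12\|y_k-\bar y_k\|_2$. Solving \eqref{eq:diff} by variation of constants and applying Young's convolution inequality gives, entrywise,
\[
v\le\theta\big((1+c)Vv+f\big)+g,\qquad\theta=\|A_0\|_2/(2T),
\]
where $g$ depends on the initial condition but not on $t$.

Suppose $T$ is at least the stated bound, so that $\theta(1+c)\le(\ln d)/(6d)$. As $V$ is nilpotent, $(I-\theta(1+c)V)^{-1}$ is entrywise nonnegative. By induction over the colours, its row and column sums are at most $(1+2\theta(1+c)d/h)^h\le d^{1/3}$. Hence
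\[
\|v\|_2\le\tfrac56\,d^{-1/6}(\ln d)\,\|v\|_2+d^{1/3}\|g\|_2 .
\]
For large $d$ this bounds $\|v\|_2$ uniformly in $t$. Thus $\xi$ is square integrable. Its derivative is bounded, so $\xi(t)\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\paragraph{Preliminaries}
From now on the network is fully connected. For a matrix $E$, we write $E_{PQ}$ for the block with rows $P$ and columns $Q$, and $E_U=E_{UU}$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and its Frobenius and nuclear norms are $\|E\|_F$ and $\|E\|_*$. For real $E$ put
\[
\|E\|_\square=\max\{|f^\top Eg|:\ f,g\text{ real},\ \|f\|_\infty,\|g\|_\infty\le1\}.
\]
This is at most four times the largest absolute value of the sum of a block. All-ones matrices are denoted by $J$. Unless stated otherwise, $C$ denotes a constant that depends only on the game and may change from line to line.

\begin{proposition}[Grothendieck's Factorisation \cite{pisier}]\label{prop:gro}
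For every real matrix $E$ there are probability vectors $\mu,\nu$ such that, for all real $f,g$,
\[
|f^\top Eg|\le2\|E\|_\square\Big(\sum_k\mu_kf_k^2\Big)^{1/2}\Big(\sum_l\nu_lg_l^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proposition}[Weyl's Majorant Theorem \cite{bhatia}]\label{prop:weyl}
If the eigenvalues $\lambda_j$ of a square matrix are listed by decreasing modulus, then $\sum_{j\le k}|\lambda_j|^p\le\sum_{j\le k}\sigma_j^p$ for all $k$ and all $p>0$.
\end{proposition}

\begin{lemma}\label{lem:tri}
For any complex vector $w$ and integer $j\ge1$, the strictly upper triangular part of $ww^*$ is the sum of a matrix of rank at most $2j$ and a matrix of norm at most $\|w\|_2^2/j$. In particular, its $j$th singular value is $O(\|w\|_2^2/j)$.
\end{lemma}

\begin{proof}
Give index $k$ the weight $|w_k|^2$. Cut the indices greedily into maximal consecutive groups, each either a singleton or of weight at most $\|w\|_2^2/j$. Two consecutive groups together exceed this weight, so there are at most $2j$ groups. The entries between groups form the first matrix, and the entries within groups form the second.
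\end{proof}

\subsection{Stable Subnetworks and Noisy Rankings}

For a mode $(a,b)$, put
\[
L=aD+bD^\top=\tfrac{a+b}2(J-I)+\tfrac{a-b}2K .
\]
Note that $\re(a+b)=\re s$ and $\im(a-b)=\im s$.

\begin{lemma}\label{lem:hered}
Every eigenvalue of every principal submatrix $L_U$ has real part at most $nT(D)$.
\end{lemma}

\begin{proof}
At the uniform QRE, the linearisation of \eqref{eq:diff} acts on the given Fourier component as $L/n-\diag(T_k)$. If it has an eigenvalue with positive real part, the centre-stable manifold theorem \cite{shub} shows that the initial conditions attracted to this QRE form a null set. So there is no such eigenvalue when $\min_kT_k>T(D)$.

Take $T_k=T>T(D)$ on $U$ and $T_k=t$ elsewhere. As $t\to\infty$, the characteristic polynomial divided by $t^{N-|U|}$ converges to that of $L_U/n-TI$. The claim follows from Hurwitz's theorem on letting $T\downarrow T(D)$.
\end{proof}

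On an ordered set, let $K^{\mathrm{rk}}$ be the matrix with entries $\operatorname{sgn}(k-l)$. This is the matrix $K$ of a ranked assignment.

\begin{lemma}\label{lem:ramsey}
For each $\delta>0$ there is $c_\delta>0$ such that, for large $N$, every role assignment has an ordered subset $U$ and a number $\gamma\in[0,1]$ with
\begin{equation}\label{eq:noisy}
|U|\ge c_\delta N,\qquad\|K_U-\gamma K^{\mathrm{rk}}\|_2\le\delta|U| .
\end{equation}
\end{lemma}

\begin{proof}
Fix a large integer $h$, and then a much smaller $\epsilon>0$. The directed regularity lemma \cite{as} gives an equipartition into a bounded number $t\ge1/\epsilon$ of parts, in which all but $\epsilon t^2$ pairs are $\epsilon$-regular for $D$. Regularity means that passing to subsets of relative size at least $\epsilon$ changes the density of $D$ by at most $\epsilon$.

Order the parts, and colour each regular pair by the average of $K$ from the later part to the earlier one, rounded to a multiple of $1/h$. By the theorems of Tur\'an and Ramsey, some $h$ parts are pairwise regular with a common colour $\gamma$. Let $U$ be their union, ordered part by part, and reverse the order if $\gamma<0$.

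With $m=|U|$, the matrix $E=K_U-\gamma K^{\mathrm{rk}}$ has $\|E\|_\square=O(m^2/h)$ and entries bounded by $2$. Therefore
\[
\|E\|_2^4\le\sum_{k,l}E_{kl}\sum_{k',l'}E_{k'l}E_{k'l'}E_{kl'}\le8m^2\|E\|_\square=O(m^4/h).\qedhere
\]
\end{proof}

Put $a_\gamma=\frac{a+b}2+\gamma\frac{a-b}2$ and $b_\gamma=\frac{a+b}2-\gamma\frac{a-b}2$. Call $\gamma\in[0,1]$ \emph{admissible} for the mode if either $a_\gamma b_\gamma=0$, or both $\gamma\im s=0$ and $\re s\le0$.

\begin{lemma}\label{lem:adm}
If $\gamma$ is not admissible, there are $\delta,c>0$ such that $T(D)\ge c|U|$ whenever $U$ is a large ordered subset with $\|K_U-\gamma K^{\mathrm{rk}}\|_2\le\delta|U|$.
\end{lemma}

\begin{proof}
Consider the compact operator $(\mathcal Lf)(t)=a_\gamma\int_0^tf+b_\gamma\int_t^1f$ on $L^2[0,1]$. We claim that it has an eigenvalue with positive real part. If $a_\gamma=b_\gamma$, then $\re s>0$ and the constant function is a suitable eigenfunction.

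Otherwise, each solution of $e^w=a_\gamma/b_\gamma$ gives the eigenfunction $e^{wt}$ with eigenvalue $\lambda=(a_\gamma-b_\gamma)/w$. If $a_\gamma-b_\gamma$ is not real, adding a suitable multiple of $2\pi i$ to $w$ makes $\re(1/\lambda)>0$. If it is real, then $\re s>0$ and $|a_\gamma|^2-|b_\gamma|^2=(a_\gamma-b_\gamma)\re s$. Hence $\re(1/\lambda)=\ln|a_\gamma/b_\gamma|/(a_\gamma-b_\gamma)>0$.

Acting on step functions, $L_U/|U|$ is within $O(\delta+1/|U|)$ of $\mathcal L$ in operator norm. A nonzero eigenvalue of a compact operator is isolated, so every sufficiently close operator has an eigenvalue near it. Lemma~\ref{lem:hered} completes the proof.
\end{proof}

\begin{corollary}\label{cor:limit}
Suppose $T(D)=o(N)$ along a sequence of assignments with $N\to\infty$. Then some $\gamma$ is admissible for all modes and, for every $\delta>0$, satisfies \eqref{eq:noisy} for infinitely many members of the sequence, with a suitable $c_\delta>0$.
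\end{corollary}

\begin{proof}
Let $\gamma_i$ be a limit point of the numbers given by Lemma~\ref{lem:ramsey} with $\delta=1/i$, and let $\gamma$ be a limit point of $(\gamma_i)$. The approximation property holds because $\|K^{\mathrm{rk}}\|_2\le|U|$. Lemma~\ref{lem:adm} then gives admissibility.
\end{proof}

\begin{proposition}\label{prop:sqrt}
If some mode has $ab\ne0$ and $\im s\ne0$, then $T^*(N)=\Omega(\sqrt N)$.
\end{proposition}

\begin{proof}
Put $\tau=nT(D)$. We first show that every subset $U$ of size $m$ satisfies
\begin{equation}\label{eq:sing}
\sigma_j(K_U)\le C(\tau+m/j),\qquad 1\le j\le m.
\end{equation}
Let $\mu=(a+b)/(a-b)$. In a suitable orthonormal basis, $K_U+\mu J=\diag(z_k)+Y$ with $Y$ strictly upper triangular, and $J=ww^*$ with $\|w\|_2^2=m$. Comparing Hermitian parts shows that $\re z_k=(\re\mu)|w_k|^2$, and that $Y$ is $2\re\mu$ times the strictly upper triangular part of $ww^*$. Comparing skew-Hermitian parts gives
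\[
K_U/i=\diag(\im z_k)+(Y-Y^*)/(2i)-(\im\mu)ww^* .
\]
Lemma~\ref{lem:hered} gives $\re\big(\frac{a-b}2z_k\big)\le\tau+C$. With $\varsigma=-\operatorname{sgn}\im s$, it follows that $\varsigma\im z_k\le C(\tau+1+|w_k|^2)$. At most $j$ indices have $|w_k|^2>m/j$. So by Lemma~\ref{lem:tri}, the Hermitian matrix $\varsigma K_U/i$ has $O(j)$ eigenvalues above $C(\tau+m/j)$. Its spectrum is symmetric about zero, since $K_U$ is real and skew-symmetric. Together with $\|K_U\|_2\le m$, this proves \eqref{eq:sing}.

Suppose that $\tau=o(\sqrt N)$ along a sequence, and take $\gamma$ from Corollary~\ref{cor:limit}. The value $1$ is not admissible, so $\gamma<1$. For $U$ as in \eqref{eq:noisy}, let $E=K_U-\gamma K^{\mathrm{rk}}$. By \eqref{eq:sing} and Lemma~\ref{lem:tri}, $\sigma_j(E)\le\min\{\delta m,\,C(\tau+m/j)\}$. Hence
\[
(1-\gamma)^2m(m-1)\le\|E\|_F^2\le C(\delta m^2+\tau^2m).
\]
For small fixed $\delta$ this contradicts $\tau=o(\sqrt N)$, because $m\ge c_\delta N$.
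\end{proof}

\subsection{The Lower Bound $N/\log N$}

\begin{proposition}\label{prop:log}
Let $W$ be a real $N\times N$ matrix with $W+W^\top=J$ and $0<\rho_0\le|W_{kl}|\le\rho$ for all $k,l$. Suppose that every eigenvalue of every principal submatrix of $W$ has real part at most $\tau$. Then $\tau\ge cN/\ln N$ for large $N$, where $c>0$ depends only on $\rho_0$ and $\rho$.
\end{proposition}

In this subsection, constants depend only on $\rho_0$ and $\rho$. We may assume $\tau\ge\sqrt N$, since the conclusion for $\max\{\tau,\sqrt N\}$ implies the conclusion for $\tau$.

For a set $U$ of size $m$, let $\lambda_j$ be the eigenvalues of $W_U$, and put $\alpha_j=\re\lambda_j$. Since $W+W^\top=J$,
\begin{equation}\label{eq:basic}
0\le\alpha_j\le\tau,\qquad\sum_j\alpha_j=\frac m2,\qquad\sum_j|\lambda_j|^2\le\rho^2m^2,\qquad|\tr W_U^3|\le3\sum_j\alpha_j|\lambda_j|^2 .
\end{equation}
In particular,
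\begin{equation}\label{eq:kappa}
\kappa(U):=m^2+\max_{X\subseteq U}|\tr W_X^3|\le C\tau m^2 .
\end{equation}
We first convert this bound into a cut across which influence flows almost entirely one way.

\begin{lemma}[Splitting]\label{lem:split}
There are $c_0,C_1>0$ with the following property. If $m=|U|\ge C_1\tau$ and $0<\theta<1$, then after discarding at most $\theta m$ elements, $U$ can be partitioned into sets $P,Q$ of size at most $(1-c_0)m$ with
\[
\|W_{PQ}\|_2\le C\theta^{-4}\kappa(U)/m^2 .
\]
\end{lemma}

\begin{proof}
Put $V=W_U/m$, $\phi=V\one$, $\Phi=\diag(\phi)$ and $E=\Phi V-V\Phi-V^2$. Consider the symmetric tensor
\[
t_{klj}=W_{kl}W_{lj}W_{jk}+W_{lk}W_{jl}W_{kj}.
\]
Using $W+W^\top=J$, we find $t_{klj}=W_{kl}W_{lj}+W_{kj}W_{jl}-W_{kj}W_{kl}$. Hence $E_{kl}=-m^{-2}\sum_{j\in U}t_{klj}$.

The sum of $t$ over $X^3$ is $2\tr W_X^3$. By inclusion--exclusion, its sum over a product of three disjoint subsets of $U$ is $O(\kappa(U))$. The same bound holds for arbitrary subsets. Indeed, intersect them with the three classes of a uniformly random $3$-colouring and take expectations, noting that triples with a repeated index contribute $O(m^2)$. Thus
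\begin{equation}\label{eq:comm}
\|E\|_\square\le C\kappa(U)/m^2 .
\end{equation}

The entries of $\phi$ lie in $[-\rho,\rho]$ and have mean $\frac12$. Summing $t$ over $U^3$ shows that their variance is $\frac1{12}-\frac23\tr V^3$, which is at least $\frac1{24}$ if $C_1$ is large. So for some $c_0>0$, at least $c_0m$ entries lie on each side of the interval $(\frac12-c_0,\frac12+c_0)$. Divide this interval into $\lceil2/\theta\rceil$ equal parts. One part, say $(u,u+\ell)$, contains at most $\theta m/2$ entries. Discard these indices, and put $P=\{k:\phi_k\le u\}$ and $Q=\{k:\phi_k\ge u+\ell\}$.

For $z\ge0$ let $R_z=(I+zV)^{-1}$. As $V+V^\top\succeq0$, we have $\|R_z\|_2\le1$. The identity $R_z=I-zVR_z$ then gives $\|R_zg\|_\infty\le(1+\rho z)\|g\|_\infty$, and likewise for $R_z^\top$. The matrix $Y_z=VR_z$ satisfies
\[
\partial_zY_z=-Y_z^2,\qquad\Phi Y_z-Y_z\Phi=R_z(\Phi V-V\Phi)R_z=Y_z^2+R_zER_z .
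\]
Consequently
\[
\partial_z\big(e^{z\Phi}Y_ze^{-z\Phi}\big)=e^{z\Phi}R_zER_ze^{-z\Phi}.
\]
The $(P,Q)$ block of $e^{z\Phi}Y_ze^{-z\Phi}$ equals $V_{PQ}$ at $z=0$ and tends to zero as $z\to\infty$. Integrating,
\[
\|V_{PQ}\|_\square\le\|E\|_\square\int_0^\infty(1+\rho z)^2e^{-\ell z}\,dz\le C\theta^{-3}\kappa(U)/m^2 .
\]

Finally, apply Proposition~\ref{prop:gro} to $W_{PQ}=mV_{PQ}$. Discard the indices whose weight exceeds $4/(\theta m)$, of which there are at most $\theta m/4$ on each side. The remaining block has norm at most $8\|V_{PQ}\|_\square/\theta$.
\end{proof}

If we applied this lemma repeatedly with \eqref{eq:kappa}, the errors would not be summable over scales. The next lemma gains the small power that makes them summable.

\begin{lemma}\label{lem:gain}
Every nonempty set $U$ of size $m$ has $\kappa(U)\le C\tau m^2(\tau/m)^{1/36}$.
\end{lemma}

\begin{proof}
The right side increases with $m$, and dominates $m^2$ because $\tau\ge\sqrt N$. By \eqref{eq:basic} it therefore suffices to bound $\sum_j\alpha_j|\lambda_j|^2$. Put $\theta=(\tau/m)^{1/12}$. We may assume that $\theta$ is small, since otherwise \eqref{eq:basic} suffices.

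First we bound the spectral radius. Keep the notation of the previous proof, and let $V\psi=\zeta\psi$ with $\|\psi\|_2=1$ and $\zeta\ne0$. Then $|\one^\top\psi|^2/m=2\re\zeta\le2\theta^{12}$, so $\|V^\top\psi+\zeta\psi\|_2\le\sqrt2\,\theta^6$. This gives
\[
\psi^*E\psi=(\zeta+\bar\zeta)\,\psi^*\Phi\psi-\zeta^2+O(\theta^6)=-\zeta^2+O(\theta^6).
\]
Also $\|\psi\|_\infty\le\rho/(|\zeta|\sqrt m)$, so \eqref{eq:kappa} and \eqref{eq:comm} give $|\psi^*E\psi|\le C\theta^{12}/|\zeta|^2$. Hence $|\zeta|\le C\theta^3$, that is, $\max_j|\lambda_j|\le C\theta^3m$.

Now apply Lemma~\ref{lem:split} with parameter $\theta$ to $U$, and recursively to every piece larger than $\theta m$. This is allowed since $\theta m=\tau\theta^{-11}\ge C_1\tau$. The process ends after $h\le C\ln(1/\theta)$ generations. Each split has $W_{QP}=J-(W_{PQ})^\top$, so we can write $W_U=W_1+W_2+W_3$ as follows.
\begin{itemize}
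\item $W_1$ collects the all-ones blocks, and $\|W_1\|_*\le hm$.
\item $W_2$ collects the blocks $W_{PQ}$ and $-(W_{PQ})^\top$. Pieces of one generation are disjoint, so \eqref{eq:kappa} gives $\|W_2\|_2\le Ch\tau\theta^{-4}$.
\item $W_3$ collects the remaining entries. Each lies within a final piece or involves a discarded index, so $\|W_3\|_F\le Cm\sqrt{h\theta}$.
\end{itemize}
Let $(\psi_j)$ be an orthonormal Schur basis of $W_U$, so that $\lambda_j=\psi_j^*W_U\psi_j$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_j\alpha_j|\lambda_j|^2&=\sum_j\alpha_j\bar\lambda_j\,\psi_j^*(W_1+W_2+W_3)\psi_j\\
&\le\tau\max_j|\lambda_j|\,\|W_1\|_*+\rho m\sqrt{\tau m}\,\|W_2\|_2+\tau\rho m\|W_3\|_F\\
&\le C\tau m^2\big(h\theta^3+h\theta^2+\sqrt{h\theta}\big)\le C\tau m^2\theta^{1/3}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Stability Forces a Ranking]\label{lem:rank}
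There is an ordered set $U^*$ with $|U^*|\ge N/2$ such that the strictly upper triangular part of $W_{U^*}$ has norm at most $\eta:=C_3\tau$, for a constant $C_3\ge1$.
\end{lemma}

\begin{proof}
Let $C_2\ge C_1$ be large. Starting from all $N$ indices, split every piece of size $m\ge C_2\tau$ with parameter $\theta=(\tau/m)^{1/180}$. By Lemmas~\ref{lem:split} and~\ref{lem:gain}, each split has $\|W_{PQ}\|_2\le C\tau\theta$.

Put a piece in class $i\ge0$ if $(1-c_0)^{-i}\le m/(C_2\tau)<(1-c_0)^{-i-1}$. The pieces in class $i$ are disjoint, and their parameters are at most $\theta_i=C_2^{-1/180}(1-c_0)^{i/180}$. For large $C_2$ we have $\sum_i\theta_i\le\frac12$, so at least $N/2$ indices survive.

Order the survivors so that $P$ precedes $Q$ in every split. The blocks arising from splits contribute at most $C\tau\sum_i\theta_i$ to the norm of the upper triangular part. The final pieces contribute at most $\rho C_2\tau$.
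\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
We work inside $U^*$. Let $\lambda=C_4\eta$ for a large constant $C_4\ge4\rho/\rho_0$, and put $H=\lambda I+W^\top$. Then $\|H_X^{-1}\|_2\le1/\lambda$ for every $X$, and $H-J=\lambda I-W$. Define
\[
\Psi(X)=\frac{\det(\lambda I-W_X)}{\det(\lambda I+W_X)}=1-\one^\top H_X^{-1}\one .
\]

\emph{Step 1: $\Psi$ is exponentially small.}
By Lemma~\ref{lem:rank}, $W_X$ is within $3\eta$ of the strictly lower triangular all-ones matrix. Lemma~\ref{lem:tri} gives $\sigma_j(W_X)\le C|X|/j+3\eta$. If $k$ eigenvalues of $W_X$ have modulus above $\lambda$, then Proposition~\ref{prop:weyl} with $p=\frac12$ gives
\[
k\sqrt\lambda\le C\sqrt{k|X|}+k\sqrt{3\eta}.
\]
For $C_4\ge12$ this yields $k\le C|X|/\lambda$, with $C$ independent of $C_4$. The real parts of these eigenvalues sum to at most $k\tau$, which is at most $|X|/4$ once $C_4$ is large. The eigenvalues of modulus at most $\lambda$ therefore have real parts summing to at least $|X|/4$. Hence
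\begin{equation}\label{eq:absorb}
|\Psi(X)|^2=\prod_j\Big(1-\frac{4\lambda\alpha_j}{|\lambda+\lambda_j|^2}\Big)\le e^{-|X|/(4\lambda)} .
\end{equation}

\emph{Step 2: a block of a Schur complement nearly vanishes.}
Choose consecutive intervals $P,M,Q$ of $U^*$, in this order, each of size $m=\lfloor N/6\rfloor$. Suppose for a contradiction that $N\ge C_5\tau\ln N$, where $C_5$ is so large that \eqref{eq:absorb} gives $|\Psi(X)|\le N^{-20}$ for all $M\subseteq X\subseteq U^*$. On $O=P\cup Q$ define
\[
Z=H_O-H_{OM}H_M^{-1}H_{MO},\qquad p=\one-H_{OM}H_M^{-1}\one,\qquad q^\top=\one^\top-\one^\top H_M^{-1}H_{MO}.
\]
All their entries are bounded by $CN$. For $X\subseteq O$, block inversion gives
\[
\Psi(M)-\Psi(M\cup X)=q_X^\top Z_X^{-1}p_X .
\]
Taking $X=\{k\}$ and $X=\{k,l\}$, and multiplying by $\det Z_X$, we obtain
\begin{equation}\label{eq:probe}
|q_kp_k|\le CN^{-19},\qquad|q_kp_kZ_{ll}+q_lp_lZ_{kk}-q_kZ_{kl}p_l-q_lZ_{lk}p_k|\le CN^{-18}.
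\end{equation}

The blocks $H_{MP}=(W_{PM})^\top$ and $H_{QM}=(W_{MQ})^\top$ have norm at most $\eta$. So $\|q_P-\one\|_2$ and $\|p_Q-\one\|_2$ are at most $\sqrt m/C_4$. It follows that
\[
P'=\{k\in P:|q_k|\ge\tfrac12\},\qquad Q'=\{l\in Q:|p_l|\ge\tfrac12\}
\]
each have at least $m/2$ elements. For $k\in P'$ and $l\in Q'$, the first bound in \eqref{eq:probe} gives $|p_k|,|q_l|\le CN^{-19}$. The second then gives $|Z_{kl}|\le CN^{-18}$.

\emph{Step 3: the direct influence is too large to cancel.}
Off the diagonal, $H=J-W$. Therefore
\[
Z_{P'Q'}=J-W_{P'Q'}-(J-W_{P'M})H_M^{-1}(J-W_{MQ'}).
\]
Multiply on both sides by the centring projections $\Pi$ of the appropriate dimensions. This removes every $J$, and leaves
\[
\|\Pi W_{P'Q'}\Pi\|_F\le\|W_{P'M}\|_2\,\|H_M^{-1}\|_2\,\|W_{MQ'}\|_F+o(1)\le\frac{\rho m}{C_4}+o(1)\le\frac{\rho_0m}4+o(1).
\]
On the other hand, $\|W_{P'Q'}\|_F\ge\rho_0m/2$, and centring subtracts two matrices of rank at most one and norm at most $\eta$. Thus $\rho_0m/4\le2\eta+o(1)$. This gives $N\le C\tau$, which contradicts $N\ge C_5\tau\ln N$ for large $N$.
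\end{proof}

\subsection{Completing the Classification}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The eigenvalues of $G=J-I$ are $N-1$ and $-1$. Theorem~\ref{thm:upper}(i) therefore gives $T^*(N)=O(N)$ for every game. If $S_+$ is negative semidefinite, it gives
\begin{equation}\label{eq:nsd}
T^*(N)\le\tfrac14\|S_+\|_2+2\|S_-\|_2\sqrt N .
\end{equation}
On each mode, $S_+$ acts as $\re s$ and $S_-$ acts as $i\im s$.

(i) If $s=0$, then \eqref{eq:nsd} gives $T^*(N)=0$. If $ab=0$, then $A_0=0$ or $B_0=0$. Under a ranked assignment, read in the appropriate direction, $\Pi r_k$ then depends only on earlier agents. Induction along the order gives convergence for all positive rates. Assume from now on that $a,b,s\ne0$.

\emph{Case I.} The upper bound is \eqref{eq:nsd}. For $N\ge4$, every assignment contains a ranked pair and a ranked triple. The corresponding submatrices of $L$ have trace zero. The first has eigenvalues $\pm\sqrt{ab}$, and the second has determinant $ab(a+b)$. If neither had an eigenvalue with positive real part, all their eigenvalues would be purely imaginary. Then $ab$ would be real and $ab(a+b)$ purely imaginary, contrary to $\re s\ne0$. Lemma~\ref{lem:hered} now gives a positive lower bound independent of $N$ and $D$.

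\emph{Case II.} Combine \eqref{eq:nsd} with Proposition~\ref{prop:sqrt}.

\emph{Case III.} Here $B_0$ is a negative multiple of $A_0$, so Theorem~\ref{thm:upper}(ii) gives the upper bound. For the lower bound, put $W=L/(a+b)+\frac12I$. This matrix is real, satisfies $W+W^\top=J$, and has the nonzero entries $a/(a+b)$, $b/(a+b)$ and $\frac12$. If $\zeta+\frac12$ is an eigenvalue of $W_U$, then $(a+b)\zeta$ and $(a+b)\bar\zeta$ are eigenvalues of $L_U$. Averaging their real parts and using Lemma~\ref{lem:hered} gives $\re s\cdot\re\zeta\le nT(D)$. Proposition~\ref{prop:log} therefore applies with $\tau=\frac12+nT(D)/\re s$.

\emph{Case IV.} The segment $[a,b]$ avoids $0$ and $\re s>0$, so no $\gamma$ is admissible. Corollary~\ref{cor:limit} gives $T^*(N)=\Omega(N)$.

In Cases II, III and IV the value $\gamma=1$ is not admissible, so Lemma~\ref{lem:adm} shows that ranked assignments have a linear boundary.

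(ii) If $S_+$ is negative semidefinite, use \eqref{eq:nsd} and Proposition~\ref{prop:sqrt}. Otherwise some mode has $\re s>0$, and $\gamma=0$ is not admissible for it. No $\gamma>0$ is admissible for the mode in the hypothesis. Hence no $\gamma$ is admissible for all modes, and Corollary~\ref{cor:limit} gives $T^*(N)=\Omega(N)$.
\end{proof}

\end{document}
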